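# A sharp threshold for the local optimality of smooth isotropic bodies in full Signorini contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacob de Cordemoy computed the shape gradient of the Signorini energy along deformations of class $\mathcal C^2$. We ask for which norms on the deformations the volume-constrained problem has local minimizers. The material is homogeneous and isotropic with positive Lamé parameters, and the load is smooth. In dimension three, consider a shape that is locally minimal for the $\mathcal C^{1,\alpha}$ norm, for some $\alpha<1$, and a smooth closed component of its Signorini boundary. If this component is everywhere in contact, we prove that it carries no pressure. If the load vanishes near it, we prove that the whole stress tensor vanishes on it, whatever the contact set. Two examples, with quadratic lower bounds for the energy, show that the exponent and the dimension are sharp. A spherical shell under contact pressure is a strict local minimizer for the $\mathcal C^2$ norm, and a sliding planar annulus under contact pressure is one for the Lipschitz norm.

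**Keywords:** Shape optimization, Signorini unilateral conditions, local minimizers, morphological instability, flows on surfaces.

**AMS Classification:** 49Q10, 49K40, 35J86, 74M15, 37E35.

## 1 Introduction

**Motivation.** The paper [13] considers an elastic body in frictionless contact with a rigid foundation that follows its shape, and minimizes the energy at given volume. It provides a shape gradient in dimensions two and three, for deformations $\theta\in\mathcal C^2\cap\mathrm W^{2,\infty}$, and uses it in a descent algorithm. The existence of minimizers is left aside. Since a descent algorithm looks for local minimizers, one would like to know whether there are any, and for which norm on $\theta$.

The gradient in [13, Corollary 3.11] contains the term $\sigma\mathrm n\cdot\nabla\theta\,u$, because turning the normal changes the admissible displacements. This suggests that a body which slides along its foundation resists corrugation. We show that sliding can stabilize a shape against all small Lipschitz deformations in the plane. In space, grooves that follow the slip lines defeat this effect.

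**Novelties compared with existing literature.** First-order shape sensitivity for contact problems is studied in [3, 6, 13, 15]. A stressed traction-free surface is unstable under corrugation, as found by Asaro and Tiller [1] and Grinfeld [10]. Our argument on the detached part of the boundary is a version of theirs. Local minimality is recovered in [2, 9] for films with surface tension, and a general framework for quadratic lower bounds is given in [8]. Here there is no surface tension, and the boundary is constrained by contact. The obstruction of slip by roughness, and its dependence on the direction of the ribs, are known for fluids [4, 5].

We know of no earlier analysis of local minimality for the problem of [13]. The main point is that no pointwise second-order test settles the question. The second variation of a groove is an integral along a whole slip line, and it may vanish, so that a third-order term is needed. Our treatment of the second variation is inspired by Hopf's proof that a two-dimensional torus without conjugate points is flat [12]. The invariant measure used by Hopf is not available here, and Lemma 2.2 replaces it.

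**Description of the shape optimization problem and methodology.** Let $d\in\{2,3\}$, $\lambda,\mu>0$ and $f\in\mathcal C_c^\infty(\mathbb R^d,\mathbb R^d)$. For a matrix $P$, put
$$W(P):=\mu\left|\tfrac12(P+P^\top)\right|^2+\tfrac\lambda2(\operatorname{tr}P)^2 .$$
Admissible shapes are bounded connected Lipschitz open sets $\Omega$ whose boundary contains a fixed part $\Gamma_{\rm D}$ of positive measure. With $\mathrm n$ the outward normal, set
$$\mathcal K(\Omega):=\{v\in \mathrm H^1(\Omega,\mathbb R^d)\mid v=0\text{ on }\Gamma_{\rm D},\ v\cdot\mathrm n\le0\text{ on }\partial\Omega\setminus\Gamma_{\rm D}\},$$
$$E_\Omega(v):=\int_\Omega W(\nabla v)-f\cdot v,\qquad \mathcal J(\Omega):=\min_{\mathcal K(\Omega)}E_\Omega=E_\Omega(u_\Omega).$$

Let $\mathcal X$ be $\mathrm W^{1,\infty}$, $\mathcal C^{1,\alpha}$ or $\mathrm W^{2,\infty}$. We call $\Omega_0$ an *$\mathcal X$-local minimizer* if $\mathcal J((\mathrm{id}+\theta)(\Omega_0))\ge\mathcal J(\Omega_0)$ for every $\theta\in\mathcal C^2\cap\mathrm W^{2,\infty}$ that vanishes on $\Gamma_{\rm D}$, preserves the volume of $\Omega_0$ and is small enough in $\mathcal X$. The minimizer is *strict* if equality forces $(\mathrm{id}+\theta)(\Omega_0)=\Omega_0$.

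On a surface in full contact the displacement is a tangent vector field, whose orbits we call *slip lines*. We cut grooves of small slope along them. The terms that are quadratic in the slope force a conservation law on each slip line. If the conserved quantity is not identically zero, there is an annulus of closed slip lines or an invariant torus, and there a cubic term lowers the energy. If it is zero, a positive pressure would make the flow contract a weighted area, which is impossible.

**Main theoretical results.**

(i) Let $d=3$, $0<\alpha<1$, and let $\Omega_0$ be a $\mathcal C^{1,\alpha}$-local minimizer. Let $\Sigma$ be a $\mathcal C^\infty$ connected component of $\partial\Omega_0$ disjoint from $\Gamma_{\rm D}$. Then the stress vanishes on the detached part of $\Sigma$. If there is no detached part, the pressure vanishes on $\Sigma$. If $f=0$ near $\Sigma$, the stress vanishes on all of $\Sigma$ in both cases (Theorem 3.8). The theorem also covers surfaces that border $\Gamma_{\rm D}$, under the Lipschitz condition (H) of Subsection 2.1.

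(ii) For $d=2$ and a suitable load supported away from the boundary, an annulus with positive contact pressure is a strict $\mathrm W^{1,\infty}$-local minimizer. The energy increment is at least $\|h\|_{\mathrm H^1}^2$, where $h$ is the radial perturbation of the boundary (Theorem 4.1).

(iii) For $d=3$ and such a load, a spherical shell with positive contact pressure is a strict $\mathrm W^{2,\infty}$-local minimizer, with increment at least $C^{-1}\|h\|^2_{\mathrm L^2}$ (Theorem 4.2).

Thus, in space, local minimizers with a smooth closed surface under pressure exist for the norm used in [13], and for no weaker Hölder norm. We make no claim about nonsmooth surfaces or anisotropic materials.

**Organization of the paper.** Section 2 contains regularity facts and a lemma on flows. Result (i) is proved in Section 3, and the examples are built in Section 4. Appendix A recalls two classical tools.

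## 2 Preliminaries

### 2.1 Functional framework and regularity

Fix an admissible shape $\Omega_0$. Let $\Sigma$ be a nonempty, connected, relatively open subset of $\partial\Omega_0$, of class $\mathcal C^\infty$ and disjoint from $\Gamma_{\rm D}$. We write
$$u:=u_{\Omega_0},\qquad \mathrm e:=\tfrac12(\nabla u+\nabla u^\top),\qquad \sigma:=2\mu\,\mathrm e+\lambda(\operatorname{tr}\mathrm e)\mathrm I,$$
and $\mathrm e_{\nu\tau}:=\mathrm e\nu\cdot\tau$ for vectors $\nu,\tau$. The tangential gradient is $\nabla_T$, the shape operator is $B:=\nabla_T\mathrm n$, and $v=v_{\rm n}\mathrm n+v_T$. The *detached part* of $\Sigma$ is
$$F:=\{x\in\Sigma\mid u_{\rm n}(x)<0\}.$$

**Proposition 2.1.** *The set $F$ is open, $u$ is smooth up to $F$, and $\sigma\mathrm n=0$ on $F$. If $F=\emptyset$, then $u$ is smooth up to $\Sigma$ and, on $\Sigma$,*
$$\sigma\mathrm n=-p\,\mathrm n\ \text{ with }p\ge0,\qquad \partial_{\rm n}u=Bu+\mathrm e_{\rm nn}\mathrm n. \tag{2.1}$$

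*Proof.* For smooth data, the Signorini solution is $\mathrm H^2$ near every interior point of a smooth contact boundary [14]. Hence $u$ is continuous up to $\Sigma$. Near $F$, all small smooth variations are admissible, so $u$ solves the traction-free problem. If $F=\emptyset$, tangent variations are admissible, so $u_{\rm n}=0$ and $(\sigma\mathrm n)_T=0$. Both linear problems are elliptic by Korn's inequality, which gives smoothness. Inward variations give $p\ge0$.

Finally, for a tangent vector $\tau$, the relations $\mathrm e_{\mathrm n\tau}=0$ and $\partial_\tau(u\cdot\mathrm n)=0$ give $\partial_{\rm n}u\cdot\tau=-\partial_\tau u\cdot\mathrm n=Bu\cdot\tau$. ∎

We set $p:=0$ on $F$. In the case of full contact we shall use the following hypothesis, where $\partial\Sigma:=\overline\Sigma\setminus\Sigma$.

**(H)** *Either $\Sigma$ is compact, or $\partial\Sigma$ is a finite union of rectifiable curves, $u$ is Lipschitz near $\overline\Sigma$, and $u=0$ on $\partial\Sigma$.*

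The second alternative holds when these curves lie in the closure of the interior of $\Gamma_{\rm D}$ and $u\in\mathrm H^3(\Omega_0,\mathbb R^3)$. This is the regularity assumed in [13, Corollaries 3.6 and 3.8].

### 2.2 The flow of the slip field

Assume that $d=3$, $F=\emptyset$ and (H) holds. The *slip field* $X:=u|_\Sigma$ is smooth and tangent, and $\mathrm e$ is bounded on $\Sigma$. We write $Xa:=X\cdot\nabla_Ta$. The flow $\varphi_t$ of $X$ is complete, since $|X|\le C\operatorname{dist}(\cdot,\partial\Sigma)$ in the noncompact case.

On $\Sigma^*:=\{X\ne0\}$ put $\tau:=X/|X|$ and $\nu:=\tau\times\mathrm n$. For $x\in\Sigma^*$ put
$$x_t:=\varphi_t(x),\qquad \ell_x(t):=\exp\int_0^t\mathrm e_{\nu\nu}(x_{t'})\,dt'.$$
Since the tangential divergence of $X$ is $\mathrm e_{\tau\tau}+\mathrm e_{\nu\nu}$, one has
$$\frac{d}{dt}\log|X(x_t)|=\mathrm e_{\tau\tau}(x_t),\qquad \operatorname{Jac}\varphi_t(x)=\ell_x(t)\frac{|X(x_t)|}{|X(x)|}. \tag{2.2}$$

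**Lemma 2.2.** *Let $\gamma>0$ and let $g$ be a bounded Borel function on $\Sigma^*$. If*
$$t\mapsto g(x_t)\,|X(x_t)|^\gamma\,\ell_x(t)$$
*is nondecreasing for every $x\in\Sigma^*$, then it is constant for almost every $x$. The same holds with "nonincreasing".*

*Proof.* Fix $T\in\mathbb R$ and put
$$\rho:=g|X|^{\gamma-1},\qquad D:=(\rho\circ\varphi_T)\operatorname{Jac}\varphi_T-\rho.$$
By (2.2), $|X(x)|D(x)$ is the increment of our function between $0$ and $T$. So $D$ has one sign.

Let $\chi\ge0$ be Lipschitz with compact support in $\Sigma^*$. A change of variables gives
$$\int\chi|D|=\left|\int\rho\,(\chi\circ\varphi_{-T}-\chi)\right|\le C_T\int|X|^\gamma|\nabla_T\chi|. \tag{2.3}$$
For the inequality, integrate $X\chi$ along the flow. The quantities $\operatorname{Jac}\varphi_t$ and $|X\circ\varphi_t|/|X|$ are bounded above and below for $|t|\le|T|$.

Let $\vartheta(r):=\min(1,(r-1)_+)$ and take
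$$\chi:=\vartheta(|X|/\delta)\,\vartheta(\operatorname{dist}(\cdot,\partial\Sigma)/\varepsilon),$$
omitting the second factor if $\Sigma$ is compact. The $2\varepsilon$-neighborhood of $\partial\Sigma$ has area $O(\varepsilon)$, and $|X|\le C\varepsilon$ there. Together with Lemma A.1, this bounds the last integral in (2.3) by
$$C_{\varepsilon,N}\,\delta^{\gamma-1/N}+C\varepsilon^\gamma$$
for every integer $N\ge2$. Choose $N>1/\gamma$, let $\delta\to0$ and then $\varepsilon\to0$. We get $D=0$ almost everywhere. Rational values of $T$ and monotonicity conclude the proof. ∎

## 3 Main results

### 3.1 Setting of the shape perturbation

Let $U\subset\Sigma$ be open, and assume that $U\subset F$ or that $F=\emptyset$. We use normal coordinates $x+z\mathrm n(x)$ near $U$. Extend $u$ smoothly across $U$, and extend $p$ as a constant along normals. Put
$$S:=\sigma+p\mathrm I,\qquad G:=W(\nabla u)-f\cdot u+\operatorname{div}(pu).$$
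Note that $S\mathrm n=0$ and $pu_{\rm n}=0$ on $U$.

Let $h$ be small in $\mathrm W^{1,\infty}$ and supported in a fixed compact subset of $U$. Fix a cutoff $\chi(z)$ with small support, equal to $1$ near $0$, and put
$$\theta_h:=\chi(z)h(x)\mathrm n(x),\qquad \Omega_h:=(\mathrm{id}+\theta_h)(\Omega_0).$$
The surface $U$ becomes $U_h:=\{x+h\mathrm n\}$. Its outward vector area element is $\det(\mathrm I+hB)\,N\,dx$, where
$$N:=\mathrm n-(\mathrm I+hB)^{-1}\nabla_Th .$$

We have $|\Omega_h|-|\Omega_0|=\int_Uh+O(\|h\|_\infty^2)$. Fix $h_*\in\mathcal C_c^\infty(U)$ with integral $1$. By the intermediate value theorem, every small $h_0$ has a *volume correction*
$$h=h_0+\kappa h_*,\qquad|\Omega_h|=|\Omega_0|,\qquad|\kappa|\le C\Big(\Big|\int_Uh_0\Big|+\|h_0\|_\infty^2\Big). \tag{3.1}$$

**Lemma 3.1.** *Let $d\in\{2,3\}$. If the trace of $w\in\mathrm H^1(\Omega_h,\mathbb R^d)$ vanishes outside a compact subset of $U_h$, then*
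$$\begin{aligned}E_{\Omega_h}(u+w)-\mathcal J(\Omega_0)={}&\int_{\Omega_h}W(\nabla w)+\int_{U_h}\big(S\mathrm n_h\cdot w-p\,(u+w)\cdot\mathrm n_h\big)\\&+\int(1_{\Omega_h}-1_{\Omega_0})G-\int_{\Omega_h\setminus\Omega_0}(\operatorname{div}\sigma+f)\cdot w,\end{aligned} \tag{3.2}$$
*where $\mathrm n_h$ is the unit normal to $U_h$. If moreover $w$ is bounded and $p\,(u+w)\cdot\mathrm n_h=0$, the right-hand side equals*
$$\int_{\Omega_h}W(\nabla w)-\int_US\nabla_Th\cdot w(x+h\mathrm n)+\int_UGh+O\big(\|h\|_\infty^2+\|h\|_\infty\|w\|_\infty\big). \tag{3.3}$$

*Proof.* Expand the quadratic functional $E_{\Omega_h}$ at $u$, and integrate the linear term by parts. Write
$$\sigma\mathrm n_h\cdot w=S\mathrm n_h\cdot w-p\,(u+w)\cdot\mathrm n_h+p\,u\cdot\mathrm n_h .$$
Since $pu_{\rm n}=0$ on $U$, the last term integrates to $\int(1_{\Omega_h}-1_{\Omega_0})\operatorname{div}(pu)$. This gives (3.2). Since $S\mathrm n=0$ on $U$,
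$$\det(\mathrm I+hB)\,S(x+h\mathrm n)N=-S(x)\nabla_Th+O(|h|),$$
and (3.3) follows. ∎

**In the rest of Section 3, $d=3$ and $\Omega_0$ is a $\mathcal C^{1,\alpha}$-local minimizer, with $0<\alpha<1$.**

A *groove system* consists of a set $U$ as above, a smooth closed nowhere vanishing one-form $\eta$ on $U$, and smooth phases $\Phi_k:U\to\mathbb R/2\pi\mathbb Z$. The phases are defined along a sequence of real numbers $k\to+\infty$ and satisfy
$$d\Phi_k=k\eta+O(1/k)\quad\text{in }\mathcal C^\infty_{\rm loc}(U).$$
If $F=\emptyset$, we also require $\eta(X)=0$. When $\eta=dy$ for a real function $y$, one can take $\Phi_k=ky$.

We identify $\eta$ with a tangent vector field and put
$$\ell:=1/|\eta|,\qquad\nu:=\ell\eta,\qquad\tau:=\mathrm n\times\nu,\qquad b:=\mathrm e_{\nu\nu}-\mathrm e_{\rm nn},\qquad c:=\mathrm e_{\nu\tau}.$$
Since $S=2\mu(\mathrm e-\mathrm e_{\rm nn}\mathrm I)$ on $U$, one has $S\nu=2\mu(b\nu+c\tau)$.

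When $F=\emptyset$, the pair $(\nu,\tau)$ agrees up to a common sign with that of Subsection 2.2. So $b$ and $c$ are well defined on all of $\Sigma^*$. In this case the Lie derivative of $\eta$ along $X$ vanishes, which yields
$$X\ell=\mathrm e_{\nu\nu}\,\ell. \tag{3.4}$$

Fix $\beta\in(\alpha,1)$. The slope of our grooves will be of order $s:=k^{-\beta}$, so that $1/k=o(s)$. Fix an amplitude $a\in\mathcal C_c^\infty(U)$ and a trigonometric polynomial $\psi(y)$ with zero mean.

A *profile* is a field $V=sV_1+s^2V_2$, where each $V_i(x,y,\zeta)$ is a finite sum of terms $g(x)e^{l\zeta}\cos ly$ and $g(x)e^{l\zeta}\sin ly$, with integers $l\ge1$ and $g\in\mathcal C_c^\infty(U,\mathbb R^3)$. Denoting the mean in $y$ by $\langle\cdot\rangle$, its *cell energy* is
$$\mathcal E(x):=\Big\langle\int_{-\infty}^{sa\psi}W(\partial_yV\otimes\nu+\partial_\zeta V\otimes\mathrm n)\,d\zeta-sa\psi'\,S\nu\cdot V|_{\zeta=sa\psi}\Big\rangle .$$

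**Lemma 3.2.** *The following inequalities hold for large $k$, with $C$ independent of $k$.*

1. *If $U\subset F$, then $\int_U\ell\,\mathcal E\ge-Cs^2/k$.*
2. *Suppose that $F=\emptyset$ and that, for some $j\in\{2,3\}$,*
$$V|_{\zeta=sa\psi}\cdot(\mathrm n-sa\psi'\nu)=s(Xa+ba)\psi+O(s^j). \tag{3.5}$$
*Then $\int_U\ell\,\mathcal E\ge-C(s^{j+1}+s^2/k)$.*

*Proof. Step 1: the shape.* Let $H(x,y)$ be smooth, periodic in $y$, and supported in a fixed compact set in $x$. Two integrations by parts along $\nabla_T\Phi_k/|\nabla_T\Phi_k|^2$ give
$$\int_UH(x,\Phi_k)=\int_U\langle H\rangle+O(k^{-2}\|H\|_{\mathcal C^2}). \tag{3.6}$$
Let $h$ be the volume correction of $\frac sk\,\ell\, a\,\psi(\Phi_k)$. By (3.1) and (3.6), both $\kappa$ and $\int_UGh$ are $O(s^2/k^2)$.

We have $\|\theta_h\|_{\mathcal C^1}\le Cs$ and $\|\theta_h\|_{\mathcal C^2}\le Csk$. Hence $\|\theta_h\|_{\mathcal C^{1,\alpha}}\le Csk^\alpha\to0$, and $\mathcal J(\Omega_h)\ge\mathcal J(\Omega_0)$ for large $k$.

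Write $g=O_1(\varepsilon)$ if $|g|+k^{-1}|\nabla_Tg|\le C\varepsilon$. Then
$$kh/\ell=sa\psi(\Phi_k)+O_1(s^2/k),\qquad\nabla_Th=sa\psi'(\Phi_k)\nu+O_1(s/k), \tag{3.7}$$
and $N=\mathrm n-sa\psi'(\Phi_k)\nu+O_1(s/k)$.

*Step 2: the displacement.* Put
$$w_0(x+z\mathrm n):=\chi(z)\,\frac{\ell(x)}k\,V\Big(x,\Phi_k(x),\frac{kz}{\ell(x)}\Big).$$
In the part of $\Omega_h$ covered by the normal coordinates,
$$\nabla w_0=\partial_yV\otimes\nu+\partial_\zeta V\otimes\mathrm n+O\Big(\frac sk\,e^{-k|z|/C}\Big).$$
Substitute $z=\ell\zeta/k$ and use (3.6) and (3.7). For $w=w_0$, expression (3.3) becomes
$$\frac1k\int_U\ell\,\mathcal E+O(s^2/k^2). \tag{3.8}$$
If $U\subset F$, then $u+w_0\in\mathcal K(\Omega_h)$ for large $k$, because $u_{\rm n}$ is bounded away from zero on the supports involved. This proves the first assertion.

*Step 3: the contact condition.* Let $F=\emptyset$ and $\varrho:=(u+w_0)(x+h\mathrm n)\cdot N$. By (2.1),
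$$u(x+z\mathrm n)=(\mathrm I+zB)X+z\,\mathrm e_{\rm nn}\mathrm n+z^2r(x,z)$$
with $r$ smooth. Using (3.4) and $X\Phi_k=O(1/k)$, we obtain
$$\begin{aligned}u(x+h\mathrm n)\cdot N&=\mathrm e_{\rm nn}h-Xh+O_1(s^2/k^2)\\&=-\frac{s\ell}k(Xa+ba)\psi(\Phi_k)+O_1(s/k^2).\end{aligned}$$
Both sides of (3.5) are smooth in $(s,x,y)$, so the derivatives of its remainder in $x$ and $y$ are also $O(s^j)$. Therefore $\varrho=O_1(\varepsilon/k)$, where $\varepsilon:=s^j+s/k$.

Set $w_1:=-\varrho(x)\chi(kz)\mathrm n(x)$. Since $\mathrm n\cdot N=1$ and $kh\to0$, the field $u+w_0+w_1$ is tangent to $U_h$, and hence belongs to $\mathcal K(\Omega_h)$. Moreover $k|w_1|+|\nabla w_1|\le C\varepsilon$, and $w_1$ is supported in a layer of thickness $O(1/k)$. Adding $w_1$ thus changes (3.8) by $O(s\varepsilon/k)$, which proves the second assertion. ∎

### 3.2 Second- and third-order optimality conditions

**Proposition 3.3.** *One has $\sigma=0$ on $F$. If $F=\emptyset$, then every groove system and every $a\in\mathcal C_c^\infty(U)$ satisfy*
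$$\int_U\ell\,\big((Xa)^2+b\,a\,Xa-c^2a^2\big)\ge0, \tag{3.9}$$
$$a\ge0\ \text{ and }\ Xa=0\quad\Longrightarrow\quad ab=0. \tag{3.10}$$

*Proof. The detached part.* Take $U\subset F$, $\psi=\cos y$ and $V=t\,sa\,\psi'(y)e^\zeta S\nu$ with $t>0$. Then
$$\mathcal E\le s^2a^2|S\nu|^2(Ct^2-t/2).$$
For small $t$, Lemma 3.2 forces $a\,S\nu=0$. The tangent direction $\nu$ at a given point is arbitrary, and $S\mathrm n=0$. Hence $\sigma=S=0$ on $F$.

*The quadratic term.* For a function $\phi(y,\zeta)$, write $D\phi:=\partial_y\phi\,\nu+\partial_\zeta\phi\,\mathrm n$. Take $\psi=\cos y$, $\phi=e^\zeta\cos y$, $A:=Xa+ba$ and
$$V=s\,(A\,D\phi+2ac\,\partial_y\phi\,\tau).$$
Then (3.5) holds with $j=2$. The integrand $W$ in $\mathcal E$ equals $2\mu s^2(A^2+a^2c^2)e^{2\zeta}$. The boundary term has mean $-\mu s^2a(bA+2ac^2)+O(s^3)$. Thus
$$\mathcal E=\mu s^2(A^2-abA-a^2c^2)+O(s^3).$$
Since $A^2-abA=(Xa)^2+b\,a\,Xa$, Lemma 3.2 gives (3.9).

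*The cubic term.* Let $a\ge0$ and $Xa=0$. Take
$$\psi=\cos y-\cos2y,\qquad\phi_1=e^\zeta\cos y-\tfrac12e^{2\zeta}\cos2y,\qquad q=-\sin y+\sin2y.$$
At $\zeta=0$ we have $\partial_\zeta\phi_1=\psi$, $\partial_y\phi_1=q$ and $\partial_\zeta^2\phi_1=-q'$. The trigonometric polynomial $g:=(\psi q)'$ has zero mean. Let $\phi_2$ be the periodic harmonic function that decays as $\zeta\to-\infty$ and satisfies $\partial_\zeta\phi_2=g$ at $\zeta=0$.

Put $\epsilon:=sa$, $\phi:=\epsilon\phi_1+\epsilon^2\phi_2$ and $V:=b\,D\phi$. At $\zeta=\epsilon\psi$,
$$\partial_\zeta\phi-\epsilon\psi'\partial_y\phi=\epsilon\psi+\epsilon^2(g-\psi q'-\psi'q)+O(\epsilon^3)=\epsilon\psi+O(\epsilon^3).$$
So (3.5) holds with $j=3$. Since $\phi$ is harmonic, $\mathcal E=\mu b^2(I_1-I_2)$, where
$$I_1:=\Big\langle\int_{-\infty}^{\epsilon\psi}|\nabla^2\phi|^2d\zeta\Big\rangle,\qquad I_2:=2\epsilon\,\big\langle\psi'\,\partial_y\phi|_{\zeta=\epsilon\psi}\big\rangle .$$

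Let $\Lambda:=|\partial_y|$, so that $\Lambda\psi=-q'$. For two decaying harmonic functions with Neumann data $g_1$ and $g_2$, Fourier expansion shows that the scalar product of their Hessians, integrated over $\zeta<0$ and averaged in $y$, is $2\langle g_1\Lambda g_2\rangle$. It also gives $\langle\psi'\partial_y\phi_2|_{\zeta=0}\rangle=\langle g\Lambda\psi\rangle$. Taylor's formula in $\zeta$ then yields
$$\begin{aligned}I_1&=-2\epsilon^2\langle\psi q'\rangle+\epsilon^3\big\langle-4q'g+2\psi\psi'^2+2\psi q'^2\big\rangle+O(\epsilon^4),\\ I_2&=-2\epsilon^2\langle\psi q'\rangle+\epsilon^3\big\langle-2q'g+2\psi\psi'^2\big\rangle+O(\epsilon^4).\end{aligned}$$
The quadratic terms cancel in $I_1-I_2$, and the cubic coefficient is
$$\langle2\psi q'^2-2q'g\rangle=-2\langle\psi'qq'\rangle=\langle\psi''q^2\rangle=-\tfrac12 .$$
Hence $\mathcal E=-\frac\mu2s^3a^3b^2+O(s^4)$. Since $s^2/k=o(s^3)$, Lemma 3.2 gives $\int_U\ell a^3b^2\le0$, which proves (3.10). ∎

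### 3.3 Rigidity of the slip lines

In this subsection $F=\emptyset$ and (H) holds. Our aim is to prove that $b=c=0$ on $\Sigma^*$.

**Lemma 3.4.** *Suppose that all points near $x\in\Sigma^*$ are periodic. Then the orbit of $x$ has an invariant annular neighborhood with a smooth function $y$, such that $dy\ne0$ and the level sets of $y$ are the orbits.*

*Proof.* Take a short transversal that meets the orbit only at $x$, with a coordinate $y$ vanishing at $x$. The return map $P$ is smooth and fixes $0$. It is increasing because $\Sigma$ is orientable.

If $P(y)\ne y$ for some small $y$, the iterates of $y$ under $P$ or under $P^{-1}$ form a strictly monotone sequence between $y$ and $0$. This is impossible on a closed orbit. So $P$ is the identity near $0$, and we extend $y$ as a constant along orbits. ∎

For $x\in\Sigma^*$ and a function $a(t)$, put
$$m_x(t):=|X(x_t)|\,\ell_x(t)^2,\qquad L_x[a]:=m_x\big(\dot a^2+b(x_t)a\dot a-c(x_t)^2a^2\big).$$

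**Lemma 3.5.** *For every $x\in\Sigma^*$ and every compactly supported Lipschitz function $a$, one has $\int_{\mathbb R}L_x[a]\,dt\ge0$.*

*Proof.* By density we may assume that $a$ is smooth. Let $y\mapsto x^y$ be a transversal with $x^0=x$ and initial velocity $\nu(x)$.

Suppose that $x$ is not periodic. Then $(t,y)\mapsto\varphi_t(x^y)$ is a chart for $t$ in any given bounded interval and $y$ small. The form $\eta=dy$ defines a groove system there. The area element is $|X|\ell\,dt\,dy$, and $\ell(t,0)=\ell_x(t)$ by (3.4). Apply (3.9) to $a(t)a_1(y)$ and let $a_1^2$ tend to the Dirac mass at $0$. This proves the assertion at nonperiodic points and, by continuity, on their closure.

At any other point Lemma 3.4 applies. Let $T$ be the least period of $x$. The same argument on the annulus shows that $m_x$ is $T$-periodic, and that $\int_0^TL_x[\tilde a]\ge0$ for every smooth $T$-periodic $\tilde a$. Take
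$$\tilde a:=\Big(\varepsilon+\sum_{i\in\mathbb Z}a(\cdot+iT)^2\Big)^{1/2}.$$
Then $\tilde a\dot{\tilde a}=\sum_i(a\dot a)(\cdot+iT)$ and $\dot{\tilde a}^2\le\sum_i\dot a(\cdot+iT)^2$. Letting $\varepsilon\to0$ gives the result. ∎

**Lemma 3.6.** *One has $c=0$ on $\Sigma^*$, and $t\mapsto m_x(t)b(x_t)$ is constant for every $x\in\Sigma^*$.*

*Proof.* Define
$$R(x):=\inf\Big\{\frac1{m_x(0)}\int_0^\infty L_x[a]\,dt\ \Big|\ a\text{ Lipschitz with compact support},\ a(0)=1\Big\}.$$
This is an infimum of continuous functions of $x$, so it is Borel. The quantities $b$, $c$ and $m_x(t)/m_x(0)$, $|t|\le1$, are uniformly bounded. Testing with $(1-t)_+$ therefore gives $R\le C$. Extending any competitor by $(1+t)_+$ for $t<0$ and using Lemma 3.5 gives $R\ge-C$.

The number $r(t):=m_x(t)R(x_t)$ is the infimum of $\int_t^\infty L_x[a]$ under the condition $a(t)=1$. By concatenation and homogeneity,
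$$a(t_1)^2r(t_1)\le\int_{t_1}^{t_2}L_x[a]\,dt+a(t_2)^2r(t_2) \tag{3.11}$$
for $t_1<t_2$ and every Lipschitz $a$. The choice $a=1$ gives
$$r(t_2)-r(t_1)\ge\int_{t_1}^{t_2}m_x\,c(x_t)^2\,dt\ge0.$$

Apply Lemma 2.2 with $\gamma=1/2$ and $g=\operatorname{sgn}(R)|R|^{1/2}$. For almost every $x$, the function $r$ is constant, and so $c$ vanishes on the orbit of $x$. For such an $x$, insert $a=1+\varepsilon a_1$ in (3.11), with $\varepsilon$ of either sign. We get $\int_{t_1}^{t_2}(m_xb+2r)\dot a_1\,dt=0$ for all Lipschitz $a_1$. Hence $m_xb=-2r$ is constant. Both conclusions extend to every $x$ by continuity. ∎

**Lemma 3.7.** *One has $b=0$ on $\Sigma^*$, and $\mathrm e=0$ on the interior of $\Sigma\setminus\Sigma^*$.*

*Proof.* On the interior of $\Sigma\setminus\Sigma^*$ one has $\mathrm e=\mathrm e_{\rm nn}\mathrm n\otimes\mathrm n$. Any local coordinate defines a groove system there, with $b=-\mathrm e_{\rm nn}$, and every amplitude satisfies $Xa=0$. So (3.10) gives $\mathrm e=0$.

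Suppose now that $Z:=\{x\in\Sigma^*\mid b(x)\ne0\}$ is not empty. This set is open, and it is invariant by Lemma 3.6.

*Step 1: a commuting field.* The Lie bracket of $X=|X|\tau$ and $\nu$ is
$$[X,\nu]=-\mathrm e_{\nu\nu}\nu-2c\,\tau=-\mathrm e_{\nu\nu}\nu .$$
By Lemma 3.6, the function $(|b||X|)^{-1/2}$ is proportional to $\ell_x(t)$ along each orbit in $Z$. Therefore
$$Y:=(|b||X|)^{-1/2}\nu$$
commutes with $X$ on $Z$. Choose a small square chart $O\subset Z$ in which $X=\partial_t$ and $Y=\partial_y$.

*Step 2: recurrence.* Let $O^-$ be the open set of points whose forward orbit meets $O$. The function $1_{O^-}(x_t)|m_x(t)b(x_t)|^{1/2}$ is nonincreasing. By Lemma 2.2, with $\gamma=1/2$ and $g=|b|^{1/2}1_{O^-}$, it is constant for almost every $x$. Thus some $x\in O$ returns to $O$ at arbitrarily large times.

Let $(x^y)_{y\in I}$ be the maximal integral curve of $Y$ in $Z$ with $x^0=x$. Adjusting the return times inside $O$, we find $T_i\to\infty$ and a bounded sequence $(y_i)$ with $\varphi_{T_i}(x)=x^{y_i}$. Each $\varphi_t$ is a diffeomorphism of $Z$ that preserves $Y$. Hence
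$$I+y_i=I,\qquad\varphi_{T_i}(x^y)=x^{y+y_i}\quad\text{for }y\in I. \tag{3.12}$$

*Step 3: the annulus.* If some $y_i$ is zero, all points near $x$ are periodic. On the annulus of Lemma 3.4, take $\eta=dy$, and let $a\ge0$ be a compactly supported function of $y$ with $a(x)>0$. Then (3.10) contradicts $b(x)\ne0$.

*Step 4: the torus.* If no $y_i$ is zero, (3.12) gives $I=\mathbb R$. The fields $X$ and $Y$ then generate a transitive, locally free action of $\mathbb R^2$ on the open set $U:=\{\varphi_t(x^y)\mid t,y\in\mathbb R\}\subset Z$. So $U\simeq\mathbb R^2/\mathcal L$, where $\mathcal L$ is a discrete subgroup containing all the vectors $(T_i,-y_i)$. These are not collinear, because $0\ne y_i/T_i\to0$. Hence $\mathcal L$ is a lattice and $U$ is a compact torus.

Let $\mathcal L^*$ be the lattice of vectors whose scalar products with $\mathcal L$ lie in $2\pi\mathbb Z$. By Minkowski's theorem, for a suitable $C$ and every $K>1$, it contains a nonzero vector $(k',k)$ with $|k'|\le C/K$ and $0\le k\le K$. If $k'=0$ for one of these vectors, we take its multiples. Otherwise $k\to\infty$ as $K\to\infty$, by discreteness. In both cases we obtain a sequence with $k\to\infty$ and $k'=O(1/k)$.

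The phases $\Phi_k:=k't+ky$ and the form $\eta:=dy$ define a groove system on $U$. Now (3.10) with $a=1$ gives $b=0$ on $U$, a contradiction. ∎

### 3.4 Vanishing of the stress at local minimizers

**Theorem 3.8.** *Let $d=3$, $\lambda,\mu>0$, $f\in\mathcal C_c^\infty(\mathbb R^3,\mathbb R^3)$ and $0<\alpha<1$. Let $\Omega_0$ be a $\mathcal C^{1,\alpha}$-local minimizer of $\mathcal J$. Let $\Sigma\subset\partial\Omega_0\setminus\Gamma_{\rm D}$ be nonempty, connected, open in $\partial\Omega_0$ and of class $\mathcal C^\infty$, with detached part $F$.*

1. *The stress $\sigma$ vanishes on $F$.*
2. *If $F=\emptyset$ and (H) holds, then $p=0$ on $\Sigma$, and $\sigma$ vanishes at some point of $\Sigma$.*
3. *If $f=0$ near $\Sigma$, and either $F\ne\emptyset$ or (H) holds, then $\sigma=0$ on $\Sigma$.*

*Proof.* The first assertion is contained in Proposition 3.3.

*Second assertion.* By Lemma 3.7, $\mathrm e_{\rm nn}=\mathrm e_{\nu\nu}$ on $\Sigma^*$. Let $\gamma:=\lambda/(2\lambda+2\mu)>0$ be the Poisson ratio. Hooke's law becomes
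$$-p=2(\lambda+\mu)(\mathrm e_{\nu\nu}+\gamma\,\mathrm e_{\tau\tau}). \tag{3.13}$$
By (2.2), this means that
$$\frac d{dt}\log\big(|X(x_t)|^\gamma\ell_x(t)\big)=-\frac{p(x_t)}{2(\lambda+\mu)}\le0.$$
Lemma 2.2 with $g=1$ gives $p=0$ on $\Sigma^*$. By Lemma 3.7, $p$ also vanishes on the interior of $\Sigma\setminus\Sigma^*$. Hence $p=0$ on $\Sigma$ by continuity.

If $X\equiv0$, then $\mathrm e=0$ on $\Sigma$ by Lemma 3.7. Otherwise, by (H), $|X|$ attains a positive maximum in $\Sigma$. At that point $\mathrm e_{\tau\tau}=0$ by (2.2), so $\mathrm e_{\nu\nu}=\mathrm e_{\rm nn}=0$ by (3.13). The off-diagonal entries vanish by (2.1) and Lemma 3.6. Thus $\sigma=0$ at that point.

*Third assertion when $F=\emptyset$.* We now have $G=W(\nabla u)$ on $\Sigma$. Let $h_0\in\mathcal C_c^\infty(\Sigma)$ have zero integral, and let $h$ be the volume correction of $th_0$. The field
$$w:=-\big(u(x+h\mathrm n)\cdot N\big)\chi(z)\,\mathrm n$$
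is $O(t)$ in $\mathcal C^1$, and $u+w$ is tangent to the perturbed surface. By (3.3),
$$0\le t\int_\Sigma W(\nabla u)h_0+O(t^2)$$
for $t$ of either sign. So $W(\nabla u)$ is constant on $\Sigma$. The constant is zero by the second assertion.

*Third assertion when $F\ne\emptyset$.* Since $\mathrm e=0$ on $F$, we have $W(\nabla u)=z^2W(\partial_{\rm n}\mathrm e)+O(z^3)$ near $F$. Take $h$ as above, now supported in $F$. The extension of $u$ belongs to $\mathcal K(\Omega_h)$, so
$$0\le E_{\Omega_h}(u)-E_{\Omega_0}(u)=\frac{t^3}3\int_FW(\partial_{\rm n}\mathrm e)\,h_0^3+O(t^4).$$
The integral therefore vanishes for every $h_0\in\mathcal C_c^\infty(F)$ with zero integral. In a chart, rescale around a point a fixed function with zero integral whose cube has nonzero integral, and divide it by the area density. These choices of $h_0$ show that $\partial_{\rm n}\mathrm e=0$ on $F$.

Thus $\nabla\mathrm e=0$ on $F$. The second derivatives of $u$ are linear combinations of the first derivatives of $\mathrm e$, so they vanish on $F$ too. Hence, on a small disk in $F$, $u$ and $\nabla u$ coincide with an infinitesimal rigid motion $u^{\rm r}$ and its gradient.

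Extended by zero across that disk, $u-u^{\rm r}$ solves the homogeneous Lamé system in a ball. It is analytic there, and so it vanishes. By analyticity again, $u=u^{\rm r}$ in a connected one-sided neighborhood of $\Sigma$ on which $f=0$. Therefore $\sigma=0$ on $\Sigma$. ∎

**Remark 3.9.** Local minimizers with a stress-free boundary do exist. If $f$ is the load corresponding to a displacement in $\mathcal C_c^\infty(\Omega_0,\mathbb R^3)$, then $\mathcal J$ is constant near $\Omega_0$. So the third assertion cannot be strengthened to nonexistence.

## 4 Examples and lower bounds

### 4.1 Common setting

Let $d\in\{2,3\}$, $\Omega_0:=\{1<|x|<3\}$ and $\Gamma_{\rm D}:=\{|x|=3\}$, and let $\Sigma$ be the unit sphere. Put $M:=\lambda+2\mu$ and $g(r):=(r^{1-d}-r)/d$. Let $\chi_0$ be smooth, equal to $1$ on $(0,2]$ and to $0$ on $[5/2,\infty)$. Define
$$u(x):=\chi_0(|x|)\Big(g(|x|)\frac x{|x|}+\omega x^\perp\Big),\qquad f:=-\operatorname{div}\sigma(u). \tag{4.1}$$
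The rotation term, with $\omega>0$, is present only when $d=2$.

For $0<|x|\le2$ one has $\operatorname{div}u=-1$ and $f=0$. In particular $f$ extends to an element of $\mathcal C_c^\infty(\Omega_0,\mathbb R^d)$. On $\Sigma$ one has $u_{\rm n}=0$ and $\mathrm e=-\mathrm n\otimes\mathrm n$, so $\sigma\mathrm n=-M\mathrm n$. Hence $u=u_{\Omega_0}$, and the pressure is $p=M>0$.

For a function $h$ on $\Sigma$ that is small in $\mathrm W^{1,\infty}$, consider
$$\Omega^h:=\{r\hat x\mid\hat x\in\Sigma,\ 1+h(\hat x)<r<3\},$$
with inner boundary $\Sigma^h$. This is $\Omega_{-h}$ in the notation of Section 3. Every deformation allowed in the definition of a local minimizer produces such a set. The function $h$ is small in $\mathcal C^2$ if the deformation is small in $\mathrm W^{2,\infty}$.

The map $T_h(r\hat x):=(r+\chi_0(r)h(\hat x))\hat x$ sends $\Omega_0$ onto $\Omega^h$. Pulling back by $T_h$ shows that the Korn and trace constants of $\Omega^h$ are uniform.

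Assume that $|\Omega^h|=|\Omega_0|$, and put
$$v:=u_{\Omega^h},\qquad w:=v-u,\qquad\Delta:=\mathcal J(\Omega^h)-\mathcal J(\Omega_0).$$
Apply (3.2), whose last term is now zero. Near $\Sigma$, the fields $S$ and $G$ do not depend on $\omega$, and $G$ is radial. By the volume constraint we may subtract from $G$ its value on $\Sigma$, so its contribution is $O(\|h\|_{\mathrm L^2}^2)$. Moreover $|S\mathrm n_h|\le C(|h|+|\nabla_Th|)$. The Korn, trace and Young inequalities give
$$\|w\|_{\mathrm H^1(\Omega^h)}^2+\|v_{\rm n}\|_{\mathrm L^1(\Sigma^h)}\le C_1\Delta+C_2\|h\|_{\mathrm H^1(\Sigma)}^2, \tag{4.2}$$
with $C_1,C_2>0$ independent of $h$ and $\omega$.

### 4.2 Two-dimensional example

**Theorem 4.1.** *Let $d=2$ and let $f$ be given by (4.1). There exist $\varepsilon,\omega_0>0$ such that, if $\omega\ge\omega_0$, $\|h\|_{\mathrm W^{1,\infty}}\le\varepsilon$ and $|\Omega^h|=|\Omega_0|$, then*
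$$\mathcal J(\Omega^h)-\mathcal J(\Omega_0)\ge\|h\|_{\mathrm H^1(\Sigma)}^2 .$$
*In particular $\Omega_0$ is a strict $\mathrm W^{1,\infty}$-local minimizer.*

*Proof.* Let $\rho:=1+h$. The vector $N:=-\rho\hat x+h'\hat x^\perp$ is normal to $\Sigma^h$, and
$$\omega\rho h'=\rho\,g(\rho)-w\cdot N+v\cdot N .$$
Hence $\omega|h'|\le C(|h|+|w|+|v_{\rm n}|)$. Multiply by $|h'|\le1$, integrate and use (4.2). This gives
$$\omega\|h'\|_{\mathrm L^2}^2\le C_3\Delta+C_4\|h\|_{\mathrm H^1}^2,$$
with $C_3,C_4>0$ independent of $\omega$. The volume constraint forces $h$ to vanish somewhere, so $\|h\|_{\mathrm H^1}\le C\|h'\|_{\mathrm L^2}$. It remains to take $\omega$ large. ∎

### 4.3 Three-dimensional example

**Theorem 4.2.** *Let $d=3$ and let $f$ be given by (4.1). There exist $\varepsilon,C>0$ such that, if $\|h\|_{\mathcal C^2}\le\varepsilon$ and $|\Omega^h|=|\Omega_0|$, then*
$$\mathcal J(\Omega^h)-\mathcal J(\Omega_0)\ge C^{-1}\|h\|_{\mathrm L^2(\Sigma)}^2 .$$
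*Thus $\Omega_0$ is a strict $\mathrm W^{2,\infty}$-local minimizer. It is not a $\mathcal C^{1,\alpha}$-local minimizer for any $\alpha\in(0,1)$.*

*Proof.* The last assertion follows from Theorem 3.8. Put $\delta:=\|h\|_{\mathrm L^2}$. We may assume that $\Delta\le\delta^2$, and then (4.2) gives
$$\|v_{\rm n}\|_{\mathrm L^1(\Sigma^h)}\le C\varepsilon^2. \tag{4.3}$$
Below, $\|\cdot\|$ is the norm of $\mathrm L^2(\Omega^h)$, and $(\cdot\,,\cdot)$ is the duality between $\mathrm H^{-1/2}(\Sigma^h)$ and $\mathrm H^{1/2}(\Sigma^h)$.

*Step 1: rewriting the energy.* Since $\operatorname{curl}u=0$, we have $f=-M\nabla\operatorname{div}u$, and so
$$-\int_{\Omega^h}f\cdot v=M\|v_{\rm n}\|_{\mathrm L^1(\Sigma^h)}-M\int_{\Omega^h}\operatorname{div}u\,\operatorname{div}v .$$
By Proposition A.2, $\mathcal J(\Omega_0)=-\frac M2\int_{\Omega_0}(\operatorname{div}u)^2$. This integral is unchanged if $\Omega_0$ is replaced by $\Omega^h$, by the volume constraint.

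The principal curvatures of $\Sigma^h$, for the normal pointing out of $\Omega^h$, are $-1+O(\varepsilon)$. Applying Proposition A.2 to $v$, we obtain
$$\begin{aligned}\Delta\ge{}&\frac M2\|\operatorname{div}(v-u)\|^2+\frac\mu2\|\operatorname{curl}v\|^2+2\mu(\nabla_Tv_{\rm n},v_T)\\&+\frac\mu2\|v\|_{\mathrm L^2(\Sigma^h)}^2+M\|v_{\rm n}\|_{\mathrm L^1(\Sigma^h)}.\end{aligned} \tag{4.4}$$
Only the third term, which comes from possible detachment, has no sign.

*Step 2: a coercivity estimate.* For $\xi\in\mathrm H^1(\Omega^h,\mathbb R^3)$ with $\xi_{\rm n}=0$ on $\Gamma_{\rm D}$, put
$$\begin{aligned}Q_h(\xi)&:=\frac M2\|\operatorname{div}\xi\|^2+\frac\mu2\|\operatorname{curl}\xi\|^2+2\mu(\nabla_T\xi_{\rm n},\xi_T)\\&\phantom{:}=\int_{\Omega^h}W(\nabla\xi)+\mu\int_{\partial\Omega^h}\big(B\xi_T\cdot\xi_T+(\operatorname{tr}B)\xi_{\rm n}^2\big).\end{aligned}$$
We claim that
$$Q_h(\xi)\ge C^{-1}\|\xi\|_{\mathrm H^1}^2-C\|\xi_{\rm n}\|_{\mathrm L^1(\Sigma^h)}^2. \tag{4.5}$$

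If this failed for $h=0$, there would be fields $\xi^i$ of unit $\mathrm H^1$ norm with $\limsup Q_0(\xi^i)\le0$ and $\xi^i_{\rm n}\to0$ in $\mathrm L^1$. By the second expression, $Q_0$ is weakly lower semicontinuous. By the first, any weak limit is then free of divergence and curl, and it is tangent to the boundary. It is zero because the shell is simply connected. Compactness of the trace now gives $\int W(\nabla\xi^i)\to0$, while $\xi^i\to0$ in $\mathrm L^2$. This contradicts Korn's second inequality.

Pulling back by $T_h$ changes the second expression of $Q_h$, and the other terms of (4.5), by $O(\varepsilon)\|\xi\|_{\mathrm H^1}^2$. So (4.5) holds for small $\varepsilon$.

*Step 3: an approximate solution.* The volume constraint shows that the mean $\bar h$ of $h$ is $O(\delta^2)$. Interpolation between $\mathrm L^2$ and $\mathcal C^2$ on the two-dimensional sphere gives
$$\|h\|_{\mathcal C^1}\le C\delta^{1/3},\qquad\|h\|_{\mathrm H^1}\le C\delta^{1/2},\qquad\|h\|_{\mathrm H^{1/2}}\le C\delta^{3/4}.$$

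Let $\phi$ be harmonic in $\Omega_0$, with $\partial_r\phi=h-\bar h$ on $\Sigma$ and $\partial_r\phi=0$ on $\Gamma_{\rm D}$. On spherical harmonics of degree $l\ge1$, the map $h\mapsto\phi|_\Sigma$ is multiplication by
$$-\frac{1+(1+1/l)\,3^{-2l-1}}{(l+1)(1-3^{-2l-1})},$$
whose modulus is comparable to $1/l$. Hence $\|\nabla_T\phi\|_{\mathrm L^2(\Sigma)}$ is comparable to $\delta$, and $\|\nabla_T\phi\|_{\mathrm H^1(\Sigma)}\le C\delta^{1/2}$. The $\mathrm H^2$ and Schauder estimates for the Neumann problem give
$$\|\nabla^2\phi\|_{\mathrm L^2(\Omega_0)}\le C\delta^{3/4},\qquad\|\nabla\phi\|_{\mathcal C^1(\overline{\Omega_0})}\le C\|h\|_{\mathcal C^{1,1/2}}\le C\varepsilon .$$

Put $\tilde v:=u+(\nabla\phi)\circ T_h^{-1}$. By the chain rule,
$$\|\operatorname{div}(\tilde v-u)\|+\|\operatorname{curl}\tilde v\|\le C\|h\|_{\mathcal C^1}\|\nabla^2\phi\|_{\mathrm L^2}\le C\delta^{13/12}. \tag{4.6}$$
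For $\hat x\in\Sigma$ we have
$$\tilde v(T_h\hat x)=\big(g(1+h)+h-\bar h\big)\hat x+\nabla_T\phi,\qquad g(1+h)+h=O(h^2).$$
Up to a factor bounded in $\mathcal C^1$, the normal component of this field is
$$g(1+h)+h-\bar h-\frac{\nabla_Th\cdot\nabla_T\phi}{1+h}.$$
This is $O(\delta^{4/3})$ in $\mathrm L^2$ and $O(\delta^{5/6})$ in $\mathrm H^1$. Interpolating, and using the bounds on $\phi$, we get
$$\|\tilde v_{\rm n}\|_{\mathrm H^{1/2}(\Sigma^h)}\le C\delta^{13/12},\qquad\|\tilde v_T\|_{\mathcal C^1(\Sigma^h)}\le C\varepsilon,\qquad\|\tilde v\|_{\mathrm L^2(\Sigma^h)}\ge C^{-1}\delta. \tag{4.7}$$

*Step 4: conclusion.* The field $\xi:=v-\tilde v$ satisfies $\xi_{\rm n}=0$ on $\Gamma_{\rm D}$, and
$$(\nabla_Tv_{\rm n},v_T)=(\nabla_T\xi_{\rm n},\xi_T)+(\nabla_T\tilde v_{\rm n},\xi_T)-\int_{\Sigma^h}v_{\rm n}\operatorname{div}_T\tilde v_T .$$
Inserting this in (4.4) and using (4.6) and (4.7), we find
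$$\Delta\ge Q_h(\xi)-C\delta^{13/12}\|\xi\|_{\mathrm H^1}+\frac\mu2\|v\|_{\mathrm L^2(\Sigma^h)}^2+(M-C\varepsilon)\|v_{\rm n}\|_{\mathrm L^1(\Sigma^h)} .$$
By (4.3) and (4.7), $\|\xi_{\rm n}\|_{\mathrm L^1}^2\le C\varepsilon^2\|v_{\rm n}\|_{\mathrm L^1}+C\delta^{13/6}$. For small $\varepsilon$, (4.5) and Young's inequality therefore give
$$\Delta\ge C^{-1}\big(\|\xi\|_{\mathrm H^1}^2+\|v\|_{\mathrm L^2(\Sigma^h)}^2\big)-C\delta^{13/6}.$$
Since $\tilde v=v-\xi$, the sum in parentheses is at least $C^{-1}\delta^2$, by (4.7) and the trace inequality. As $13/6>2$ and $\delta\le C\varepsilon$, the result follows. ∎

## Appendix A. Reminders

### A.1 A sublevel set estimate

Estimates of the following type go back to [7]. We include a proof by polynomial approximation, in the manner of [16].

**Lemma A.1.** *Let $X$ be a smooth $\mathbb R^3$-valued map on a smooth surface, $K$ a compact subset of the surface and $N\ge2$ an integer. For $0<\delta<1$,*
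$$\int_{K\cap\{|X|<\delta\}}|\nabla_TX|\le C_{K,N}\,\delta^{1-1/N}.$$

*Proof.* Working in charts, component by component, and using Fubini's theorem, it suffices to bound $\int_{\{|g|<\delta\}}|g'|$ for $g$ in a bounded subset of $\mathcal C^N([0,1])$. Split $[0,1]$ into $\lceil\delta^{-1/N}\rceil$ equal intervals. On each of them, the Taylor polynomial $P$ of degree $N-1$ satisfies $|g-P|\le C\delta$ and $\int|g'-P'|\le C\delta$. Since $P$ has at most $N$ intervals of monotonicity, the integral of $|P'|$ over $\{|P|\le(C+1)\delta\}$ is at most $2N(C+1)\delta$. Summing over the intervals gives the estimate. ∎

### A.2 An integration by parts formula

**Proposition A.2.** *Let $\Omega\subset\mathbb R^3$ be bounded and of class $\mathcal C^2$, and let $B=\nabla_T\mathrm n$. For $v\in\mathrm H^1(\Omega,\mathbb R^3)$,*
$$\begin{aligned}\int_\Omega W(\nabla v)={}&\int_\Omega\Big(\frac{\lambda+2\mu}2(\operatorname{div}v)^2+\frac\mu2|\operatorname{curl}v|^2\Big)+2\mu\,\langle\nabla_Tv_{\rm n},v_T\rangle_{\mathrm H^{-1/2}\times\mathrm H^{1/2}}\\&-\mu\int_{\partial\Omega}\big(Bv_T\cdot v_T+(\operatorname{tr}B)v_{\rm n}^2\big).\end{aligned}$$

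This is [11, Theorem 3.1.1.1], which expresses $\int_\Omega\big(\nabla v:\nabla v^\top-(\operatorname{div}v)^2\big)$ through boundary terms, combined with the identity $|\frac12(\nabla v+\nabla v^\top)|^2=\nabla v:\nabla v^\top+\frac12|\operatorname{curl}v|^2$.
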